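\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cX}{\mathcal{X}}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{The Exact Rate Function in Talagrand's Inequality,\\ for Both Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
This paper determines the worst-case Laplace transform of the supremum of an empirical process, for both tails and at every sample size. Given a bound on the expected supremum and any convex constraint on the laws of the individual functions, the worst case is a sum of i.i.d.\ real random variables. For bounded classes this identifies the exact large-deviation rate function in Talagrand's inequality. Under the usual variance constraint, the extremal summand takes two values for the upper tail and three for the lower tail. The best lower-tail bound that does not involve the sample size is obtained in closed form. It corresponds to a difference of two independent Poisson variables and has a phase transition. For losses in $[0,1]$, the results give the optimal conversion of a bound on the expected generalization gap into an exponential tail bound.
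\end{abstract}

\section{Introduction}

Talagrand's (1996) inequality is the standard way to turn an in-expectation guarantee into a high-probability guarantee in statistical learning. Its upper tail underlies local Rademacher complexity bounds (Bartlett et al., 2005; Koltchinskii, 2006). Its lower tail is used to calibrate penalties and to bound excess risks from below (Lerasle, 2012; Saumard, 2018). The inequality concerns
\[
Z=\sup_{f\in\mathcal F}\sum_{i=1}^n f(X_i),
\]
where the $X_i$ are i.i.d., each $f(X_1)\in[-1,1]$ is centered with variance at most $v$, and $\E Z\le nm$. When $\mathcal F$ has one element, Hoeffding (1963) found the largest possible Laplace transform of $Z$, and hence the best tail exponent. For a class of functions with $m>0$, the corresponding extremal problem has, to our knowledge, remained open.

A long line of work gives upper bounds. Using the entropy method of Ledoux (1996), Massart (2000) obtained explicit constants and asked for the best ones. After Rio (2002), Bousquet (2002) proved, for $\lambda>0$ and $\phi(z)=e^z-z-1$,
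\begin{equation}\label{eq:bousquet}
\log\E e^{\lambda(Z-\E Z)}\le n(v+2m)\,\phi(\lambda).
\end{equation}
For the lower tail, Klein and Rio (2005) improved a result of Klein (2002) to
\begin{equation}\label{eq:kleinrio}
\log\E e^{-\lambda(Z-\E Z)}\le n(v+2m)\,\phi(3\lambda)/9 .
\end{equation}
Related bounds are due to Boucheron et al.\ (2000) for nonnegative functions, Rio (2001) for classes of sets, and Samson (2007) by infimum convolution.

These results leave three gaps. First, a Poisson bound such as \eqref{eq:bousquet} does not have the right exponent for deviations of order $n$, even for one function. Rio (2012) and Marchina (2019) improved the upper-tail rate function in this range by martingale methods, but did not identify the optimum for $m>0$. Second, \eqref{eq:kleinrio} is weaker than \eqref{eq:bousquet}, and the true form of the lower tail is not known. Third, each type of moment information has needed its own argument.

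This paper closes these gaps with one comparison theorem. Theorem~\ref{thm:main} shows that the worst supremum is a sum of i.i.d.\ copies of a variable $Y$, obtained by raising a single admissible function, within its envelope, to a mean of at most $m$. Theorem~\ref{thm:rate} gives the resulting tail exponents. These hold for every $n$ and are attained as $n\to\infty$.

Next, the problem for $Y$ is solved under a variance constraint. Theorem~\ref{thm:upper} treats the upper tail and reduces to Hoeffding's bound when $m=0$. Theorems~\ref{thm:lower} and~\ref{thm:skellam} treat the lower tail. One consequence is that the right side of \eqref{eq:kleinrio} can be replaced by
\[
nv\,\phi(\lambda)+2nm\,\phi(-\lambda).
\]
Thus the complexity of the class adds only a sub-Gaussian term to the lower tail.

Finally, Theorem~\ref{thm:loss} considers losses in $[0,1]$ with variance at most $v$. If the expected uniform generalization gap is at most $m$, its worst-case upper-tail exponent is that of a binomial with parameter $p=m+\sqrt{vp/(1-p)}$, for deviations up to $1/2-p$.

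Section~\ref{sec:general} gives the general results. Section~\ref{sec:variance} applies them to classes with bounded variance, and Section~\ref{sec:loss} treats bounded losses. Section~\ref{sec:summary} concludes. All proofs are in the appendices.

\paragraph{Notation} For an integrable random variable $Y$, let
\[
K_Y(\lambda)=\log\E e^{\lambda(Y-\E Y)}\in[0,\infty],\qquad K_Y^*(x)=\sup_{\lambda\in\R}\{\lambda x-K_Y(\lambda)\}.
\]
For a Bernoulli variable with mean $r$, these equal $b_r(\lambda)=\log(1-r+re^\lambda)-\lambda r$ and $\kl(r+x\,\|\,r)$. Here $\kl$ is the binary relative entropy, taken to be $\infty$ when its first argument is outside $[0,1]$. We write $z_+=\max\{z,0\}$ and $\phi^*(u)=(1+u)\log(1+u)-u$. We use the standard fact that $\phi(z)/z^2$ is increasing on $\R$.

\section{General results for suprema of empirical processes}\label{sec:general}

\subsection{Setting}

Let $X_1,\dots,X_n$ be independent with values in a Polish space $\cX$, and let $\Theta$ be a nonempty Polish space. Let $f_i:\Theta\times\cX\to\R$ and $F_i:\cX\to\R$ be Borel, with $f_i(\theta,x)\le F_i(x)$ everywhere. Put
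\[
Z=\sup_{\theta\in\Theta}\sum_{i=1}^n f_i(\theta,X_i).
\]
The process is called \emph{i.i.d.} if $f_i$, $F_i$ and the law of $X_i$ do not depend on $i$. This setting includes all countable classes; see Appendix~\ref{app:meas}.

Information on the individual functions is described by a set $\cA$ of laws of integrable pairs $(S,F)$ with $S\le F$. Throughout, $\cA$ is \emph{convex}, meaning closed under finite mixtures. Any list of support and moment constraints defines such a set. Three examples will be used.

\begin{example}[Bounded variance]\label{ex:var}
For $v>0$ and $B\in(0,\infty]$, require $F=1$, $S\ge -B$, $\E S=0$ and $\E S^2\le v$. The case $B=\infty$ imposes no lower bound on $S$. The case $B=1$ is the setting of the introduction.
\end{example}

\begin{example}[Nonnegative functions]\label{ex:pos}
Require only $F=1$ and $S\ge0$.
\end{example}

\begin{example}[Exponential moment]\label{ex:exp}
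For fixed $\lambda$ and $\psi$, require $F=1$, $\E S=0$ and $\log\E e^{\lambda S}\le\psi$.
\end{example}

\subsection{Exact bounds}

The first condition constrains the functions one at a time. The second is the only information used about the size of the class.

\begin{condition}[Marginals]\label{c:marg}
For all $\theta_1,\dots,\theta_n\in\Theta$, the average over $i$ of the laws of $(f_i(\theta_i,X_i),F_i(X_i))$ belongs to $\cA$.
\end{condition}

\begin{condition}[Complexity]\label{c:comp}
$\E Z\le nm$.
\end{condition}

For an i.i.d.\ process, Condition~\ref{c:marg} says that the law of each pair $(f_1(\theta,X_1),F_1(X_1))$ is in $\cA$. In Example~\ref{ex:var} it also holds for centered, non-identically distributed summands in $[-B,1]$ with $\sum_i\sup_\theta\Var f_i(\theta,X_i)\le nv$.

\begin{definition}[Admissible variables]
A random variable $Y$ is \emph{admissible} if it can be coupled with a pair $(S,F)$ whose law is in $\cA$ so that $S\le Y\le F$. Let $\cY(m)$ be the set of admissible $Y$ with $\E Y\le m$, and define
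\[
\Lambda(\lambda,m)=\sup_{Y\in\cY(m)}K_Y(\lambda),\qquad I(x,m)=\inf_{Y\in\cY(m)}K_Y^*(x).
\]
\end{definition}

\begin{theorem}\label{thm:main}
Let $n\ge1$.
\begin{enumerate}
\item Under Conditions~\ref{c:marg} and~\ref{c:comp}, for every $\lambda\in\R$,
\[
\log\E e^{\lambda(Z-\E Z)}\le n\Lambda(\lambda,m).
\]
\item For every $Y\in\cY(m)$, there is an i.i.d.\ process satisfying both conditions for which $Z$ is a sum of $n$ independent copies of $Y$.
\end{enumerate}
\end{theorem}

So the bound in (i) is the best possible for each $n$ and each $\lambda$ separately. Neither boundedness nor centering is assumed. In the bounded case it also gives the best tail exponents.

\begin{theorem}\label{thm:rate}
Suppose that $\cA$ is weakly closed, that its laws are supported in one bounded set, and that $\cY(m)$ is nonempty. Under Conditions~\ref{c:marg} and~\ref{c:comp}, for all $x>0$,
\[
\Pp(Z-\E Z\ge nx)\le e^{-nI(x,m)},\qquad \Pp(Z-\E Z\le -nx)\le e^{-nI(-x,m)}.
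\]
For each $x$ and each of the two tails, there are i.i.d.\ processes satisfying both conditions for which $-n^{-1}\log$ of the probability converges to the stated exponent.
\end{theorem}

For Examples~\ref{ex:pos} and~\ref{ex:exp} the problem for $Y$ is easy to handle.

\begin{corollary}\label{cor:examples}
\leavevmode
\begin{enumerate}
\item Suppose that all $f_i$ take values in $[0,1]$, $\E Z\le nm$, $m\le1/2$ and $0\le m+x\le1/2$. Then the exponent in Theorem~\ref{thm:rate} is $I(x,m)=\kl(m+x\,\|\,m)$, for either sign of $x$.
\item Consider an i.i.d.\ process of centered functions bounded above by $1$. For every real $\lambda$ such that $\psi=\sup_\theta\log\E e^{\lambda f_1(\theta,X_1)}$ is finite,
\[
K_Z(\lambda)\le n\psi+\lambda(e^{\lambda-\psi}-1)\,\E Z .
\]
\end{enumerate}
\end{corollary}

Part (i) replaces the Poisson exponent of Boucheron et al.\ (2000) for these suprema by the binomial one. Part (ii) has the form sought by Marchina (2019): the largest individual log-Laplace transform plus a correction. Here the correction involves only $\E Z$, and both tails are covered.

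\begin{remark}[Method]
Rio (2012) and Marchina (2019, 2021) compare the Doob martingale increments of $Z$ with real variables of known law. We follow that outline, but first multiply the summands not yet revealed by a constant $a$. This constant plays the role of a Lagrange multiplier for Condition~\ref{c:comp}, with $a\ge1$ for the upper tail and $a\le1$ for the lower tail. The induction over coordinates is the one that Maurey (1991) and Samson (2007) use for infimum-convolution inequalities.
\end{remark}

\section{Classes with bounded variance}\label{sec:variance}

This section evaluates $\Lambda$ and $I$ in Example~\ref{ex:var}. Throughout, $Z$ satisfies Conditions~\ref{c:marg} and~\ref{c:comp} for that example.

\subsection{The upper tail}

For $0\le\delta<1$, define
\begin{equation}\label{eq:w}
w_\delta=\min\Big\{\tfrac14\Big(\sqrt v+\sqrt{v+4\delta(1-\delta)}\Big)^2,\ (1-\delta)(B+\delta)\Big\}.
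\end{equation}
Let $Y_\delta$ be the two-valued variable with mean $\delta$, variance $w_\delta$, and larger value $1$.

\begin{theorem}\label{thm:upper}
Let $0\le m<1$ and $0<B\le\infty$. For $\lambda\ge0$ and $x>0$,
\begin{align*}
\Lambda(\lambda,m)&=\max_{0\le\delta\le m}K_{Y_\delta}(\lambda),\\
I(x,m)&=\min_{0\le\delta\le m}\kl\left(\frac{w_\delta+(1-\delta)x}{w_\delta+(1-\delta)^2}\,\middle\|\,\frac{w_\delta}{w_\delta+(1-\delta)^2}\right).
\end{align*}
The upper-tail conclusions of Theorem~\ref{thm:rate} hold, also when $B=\infty$. The largest possible value of $\Var Z$ is $n\bar w$, where $\bar w=\max_{0\le\delta\le m}w_\delta$.
\end{theorem}

For $m=0$ and $B=\infty$, this is Theorem~3 of Hoeffding (1963). The proof also shows that $\Lambda(\lambda,m)\le\bar w\phi(\lambda)$ and $\bar w\le v+2m$, so \eqref{eq:bousquet} follows. More generally, Theorem~\ref{thm:upper} implies every valid upper-tail Laplace bound that depends only on $(n,v,B,m)$.

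\subsection{The lower tail}

Let $B<\infty$. Let $\mathcal T(m)$ consist of the variables $Y$ that take the values $-B,y,1$ with probabilities $p_1,p_2,p_3$, where, for some $h\in[0,1]$ with $-B\le y\le h$,
\begin{equation}\label{eq:three}
-Bp_1+yp_2+hp_3=0,\qquad B^2p_1+y^2p_2+h^2p_3\le v,\qquad (1-h)p_3\le m .
\end{equation}

\begin{theorem}\label{thm:lower}
For $m\ge0$, $\lambda\ge0$ and $x>0$,
\[
\Lambda(-\lambda,m)=\max_{Y\in\mathcal T(m)}K_Y(-\lambda),\qquad I(-x,m)=\min_{Y\in\mathcal T(m)}K_Y^*(-x).
\]
\end{theorem}

The bound \eqref{eq:kleinrio} depends on $n$ only through $V=nv$ and $M=nm$. The best bound of this kind has a closed form. For $V,M,\lambda>0$, put
\[
\mu=\tfrac14\big(\sqrt V+\sqrt{V+4M}\big)^2,\qquad A(\lambda)=\frac{\phi(B\lambda)}{B^2},\qquad \eta(\lambda)=\sqrt{1-\frac{\phi(-\lambda)}{A(\lambda)}} .
\]
The function $\eta$ increases from $0$ to $1$.

\begin{theorem}\label{thm:skellam}
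The supremum of $\log\E e^{-\lambda(Z-\E Z)}$, over all $n$ and all processes with $v=V/n$ and $m=M/n$, equals
\[
L(\lambda)=
\begin{cases}
\mu\,\phi(-\lambda), & \eta(\lambda)\le M/\mu,\\[2pt]
A(\lambda)\big[V+2M(1-\eta(\lambda))\big], & \eta(\lambda)>M/\mu .
\end{cases}
\]
The supremum over i.i.d.\ processes is the same.
\end{theorem}

The extremal limit of $Z-\E Z$ is $(\Pi-\E\Pi)-B(\Pi'-\E\Pi')$, where $\Pi$ and $\Pi'$ are independent Poisson variables. Below the transition $\Pi'$ is absent, and $L(\lambda)\le\mu\lambda^2/2$. Above it, part of the variance is spent on downward jumps.

\begin{corollary}\label{cor:lower}
For all $\lambda>0$, $K_Z(-\lambda)\le VA(\lambda)+2M\phi(-\lambda)$. For $x>0$ and $t=(V/B^2)\phi^*(Bx/V)$,
\[
\Pp\big(Z\le\E Z-x-2\sqrt{Mt}\big)\le e^{-t}.
\]
\end{corollary}

Without the term $2\sqrt{Mt}$, this is Bennett's (1962) inequality for one function.

\begin{remark}[Size of the improvement]\label{rem:numbers}
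Take $B=1$, $v=0.05$, $m=0.1$, and a deviation of $0.1n$. For the upper tail, the exponent per observation is about $0.018$ from \eqref{eq:bousquet}, while the exact one is about $0.024$. For the lower tail, \eqref{eq:kleinrio} gives about $0.015$, while Theorem~\ref{thm:skellam} with $\lambda=0.6$ already gives more than $0.029$.
\end{remark}

\section{Generalization bounds for bounded losses}\label{sec:loss}

Let $X_1,\dots,X_n$ be i.i.d., and let $\ell:\Theta\times\cX\to[0,1]$ be a Borel loss. Write $R(\theta)=\E\ell(\theta,X_1)$ and $\hat R(\theta)=n^{-1}\sum_i\ell(\theta,X_i)$, and let
\[
Z=n\sup_\theta\{R(\theta)-\hat R(\theta)\}.
\]
Suppose that $\Var\ell(\theta,X_1)\le v$ for all $\theta$, where $0<v<1/4$, and that $\E Z\le nm$. For instance, $m$ may be twice the Rademacher complexity of the loss class.

Section~\ref{sec:variance} applies with $B=1$, but does not use the fact that each function ranges over an interval of length one. The position of that interval depends on $\theta$, so the constraint is not convex. The upper tail can still be determined exactly.

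Let $p_0<1/2$ solve $p_0(1-p_0)=v$, and define
\[
d(r)=r-\sqrt{\frac{vr}{1-r}} .
\]
Then $d\le0$ on $[0,p_0]$, and $d$ increases from $0$ to $1/2-\sqrt v$ on $[p_0,1/2]$. Let $p(\delta)\in[p_0,1/2]$ solve $d(p(\delta))=\delta$, with $p(\delta)=1/2$ if $\delta\ge1/2-\sqrt v$.

\begin{theorem}\label{thm:loss}
Let $p=p(m)$ and $n\ge1$.
\begin{enumerate}
\item For $\lambda\ge0$, the largest possible value of $K_Z(\lambda)$ is $n\max_{0\le r\le p}b_r(\lambda)$.
\item If $x>0$ and $p+x\le1/2$, then
\[
\Pp\Big(\sup_\theta\{R(\theta)-\hat R(\theta)\}\ge m+x\Big)\le e^{-n\kl(p+x\,\|\,p)} .
\]
For some loss class and distribution satisfying the assumptions, the left side equals $\Pp\big(\mathrm{Bin}(n,p)\ge n(p+x)\big)$.
\end{enumerate}
\end{theorem}

Hence no argument that uses only $v$ and $m$ can give a larger exponent. With the values of Remark~\ref{rem:numbers}, $p\approx0.218$ and the exponent is about $0.027$, roughly $1.5$ times that from \eqref{eq:bousquet}.

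\section{Summary and extensions}\label{sec:summary}

Given its expectation and convex information on the individual functions, the supremum of an i.i.d.\ empirical process has the same worst-case Laplace transform as a sum of i.i.d.\ real variables. This determines the rate function in Talagrand's inequality for both tails, and reduces other moment assumptions to one-dimensional moment problems.

Two questions are not answered here. For non-identically distributed summands, Klein and Rio (2005) bound only $\sup_\theta\sum_i\Var f_i(\theta,X_i)$, which is weaker than Condition~\ref{c:marg}. The exact rate function under that assumption is not determined. Also, the results are exact for Laplace transforms and tail exponents, but not for the subexponential factors in the tail probabilities.

\appendix

\section{Measurability and finite classes}\label{app:meas}

The supremum over $\theta$ of a jointly Borel function has analytic strict upper level sets, so it is universally measurable. All expectations below are taken under completed measures, for which Fubini's theorem applies. A countable class on an arbitrary measurable space is covered by replacing $X_i$ with the sequence $\big(F_i(X_i),(f_i(\theta,X_i))_\theta\big)$.

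The extremal classes constructed below consist of functions that agree almost everywhere. The next result shows that sharpness does not depend on this.

\begin{proposition}\label{prop:finite}
In Example~\ref{ex:var}, let $Y\in\cY(m)$, $n\ge1$ and $0<\kappa<1$. There is an i.i.d.\ process with finite $\Theta$, satisfying Conditions~\ref{c:marg} and~\ref{c:comp}, such that $Z-\E Z=\kappa\sum_{i=1}^n(Y_i-\E Y)$ for independent copies $Y_i$ of $Y$.
\end{proposition}

\begin{proof}
Let $S$ be coupled with $Y$ as in the definition of admissibility, and put $\delta=\E Y\in[0,m]$. Let $X=(U,S,Y)$, with $U$ uniform on $\{1,\dots,N\}$ and independent of $(S,Y)$. For each $n$-element subset $\theta$ of $\{1,\dots,N\}$, put
\[
f(\theta,X)=\kappa\big(S+(Y-S)\mathbf 1\{U\in\theta\}-\delta n/N\big).
\]
This function is centered and at most $1$. For large $N$ it is at least $-B$ and has variance at most $v$. Some $\theta$ contains all of $U_1,\dots,U_n$. Hence $Z=\kappa(\sum_iY_i-\delta n^2/N)$ and $\E Z\le nm$.
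\end{proof}

Letting $\kappa\uparrow1$ shows that the Laplace and variance bounds of Section~\ref{sec:variance} are also the best possible over finite classes.

\section{Proofs for Section~\ref{sec:general}}

\subsection{Preliminaries}

If $Y$ is a mixture of $Y_1,\dots,Y_k$ with weights $\pi_j>0$, concavity of the logarithm gives
\begin{equation}\label{eq:mix}
K_Y(\lambda)\ge\sum_j\pi_jK_{Y_j}(\lambda).
\end{equation}

An \emph{offset supremum for coordinate $i$} is a function
\[
y(x)=\sup_\theta\{f_i(\theta,x)+c(\theta)\},\qquad c:\Theta\to\R\text{ Borel},\quad \sup_\theta c(\theta)=0 .
\]
It satisfies $y\le F_i$. For every $\epsilon>0$, it also satisfies $y+\epsilon\ge f_i(\theta,\cdot)$ for some $\theta$.

\begin{lemma}\label{lem:tensor}
Suppose that all $f_i(\theta,X_i)$ and $F_i(X_i)$ are integrable. Let $\lambda\ne0$ and $\tau\ge0$ satisfy $a:=1+\tau/\lambda>0$. Suppose there are real numbers $\gamma_i$ such that every offset supremum $y$ for coordinate $i$ satisfies
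\begin{equation}\label{eq:onestep}
K_{y(X_i)}(\lambda)\le\gamma_i+\tau\,\E y(X_i).
\end{equation}
Then $K_Z(\lambda)\le\sum_i\gamma_i+\tau\,\E Z$.
\end{lemma}

\begin{proof}
For $0\le k\le n$, define
\[
Z_k=\sup_\theta\Big\{\sum_{i\le k}f_i(\theta,X_i)+a\sum_{i>k}f_i(\theta,X_i)\Big\}.
\]
Each $Z_k$ is integrable, since it lies between the sum at a fixed $\theta$ and the corresponding sum of envelopes. Also $Z_0=aZ$ and $Z_n=Z$.

Fix $k\ge1$ and the values of $X_i$ for $i\ne k$. Let $\E_k$ denote integration over $X_k$ only. Put
\begin{gather*}
u(\theta)=\sum_{i<k}f_i(\theta,X_i)+a\sum_{i>k}f_i(\theta,X_i),\qquad u^*=\sup_\theta u(\theta)<\infty,\\
y(x)=\sup_\theta\Big\{f_k(\theta,x)+\frac{u(\theta)-u^*}{a}\Big\}.
\end{gather*}
Then $y$ is an offset supremum, and
\[
Z_{k-1}=u^*+a\,y(X_k),\qquad Z_k=u^*+\sup_\theta\{f_k(\theta,X_k)+u(\theta)-u^*\}.
\]
Recall that $u-u^*\le0$. If $\lambda>0$, then $a\ge1$, so $Z_k\le u^*+y(X_k)$. If $\lambda<0$, then $a\le1$, so $Z_k\ge u^*+y(X_k)$. In both cases $\lambda Z_k\le\lambda u^*+\lambda y(X_k)$. Since $\lambda a=\lambda+\tau$, \eqref{eq:onestep} gives
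\begin{equation}\label{eq:step}
\E_k\,e^{\lambda(Z_k-\E_kZ_{k-1})}\le e^{-\lambda a\E_ky(X_k)}\,\E_k\,e^{\lambda y(X_k)}\le e^{\gamma_k}.
\end{equation}

Let $\mathcal F_k=\sigma(X_1,\dots,X_k)$ and $W_k=\E[Z_k\mid\mathcal F_k]$. By independence,
\[
W_k-W_{k-1}=\E[Z_k-\E_kZ_{k-1}\mid\mathcal F_k].
\]
Jensen's inequality and \eqref{eq:step} give $\E[e^{\lambda(W_k-W_{k-1})}\mid\mathcal F_{k-1}]\le e^{\gamma_k}$. Iterating yields $\log\E e^{\lambda(W_n-W_0)}\le\sum_k\gamma_k$. The claim follows from $W_n=Z$ and $\lambda W_0=(\lambda+\tau)\E Z$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Fix $\lambda\ne0$ and assume $\Lambda(\lambda,m)<\infty$, since otherwise (i) is trivial. Fix $\theta_0\in\Theta$, and let $Z'=\sum_if_i(\theta_0,X_i)\le Z$. Let $m_0\ge-\infty$ be the infimum of the means of admissible variables. The uniform mixture of the summands of $Z'$ is admissible. Hence
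\[
nm_0\le\E Z'\le\E Z\le nm .
\]
If $m=m_0$, then $Z=Z'$ almost surely, and (i) follows from independence and \eqref{eq:mix}. Assume from now on that $m>m_0$.

\subsubsection*{Step I: A supporting line}

The function $\Lambda(\lambda,\cdot)$ is nonnegative and nondecreasing on the interval where $\cY(\cdot)$ is nonempty. By \eqref{eq:mix} and convexity of $\cA$, it is concave there. It is finite at the interior point $m$, so it is finite on the whole interval and has a supergradient $\tau\ge0$ at $m$. Thus every admissible $Y$ satisfies
\begin{equation}\label{eq:support}
K_Y(\lambda)-\tau\E Y\le\gamma:=\Lambda(\lambda,m)-\tau m .
\end{equation}

\subsubsection*{Step II: One coordinate}

Let $\mathcal G_i$ be the set of universally measurable $y$ such that $f_i(\theta,\cdot)\le y\le F_i$ for some $\theta$. Put
\[
\gamma_i=\sup_{y\in\mathcal G_i}\{K_{y(X_i)}(\lambda)-\tau\E y(X_i)\}>-\infty .
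\]
For any $y_i\in\mathcal G_i$, the uniform mixture of $y_1(X_1),\dots,y_n(X_n)$ is admissible by Condition~\ref{c:marg}. By \eqref{eq:mix} and \eqref{eq:support}, $\sum_i\gamma_i\le n\gamma$. In particular each $\gamma_i$ is finite.

If $y$ is an offset supremum for coordinate $i$, then $y_\epsilon=\min\{y+\epsilon,F_i\}$ belongs to $\mathcal G_i$, and $y\le y_\epsilon\le y+\epsilon$. Letting $\epsilon\downarrow0$ proves \eqref{eq:onestep}.

\subsubsection*{Step III: All coordinates}

We claim that $K_Z(\lambda)\le\sum_i\gamma_i+\tau\E Z$. If $1+\tau/\lambda>0$, this is Lemma~\ref{lem:tensor}. Otherwise $\lambda<0\le\lambda+\tau$. Then, since $f_i(\theta_0,\cdot)\in\mathcal G_i$,
\[
\log\E e^{\lambda Z}\le\log\E e^{\lambda Z'}\le\sum_i\gamma_i+(\lambda+\tau)\E Z'\le\sum_i\gamma_i+(\lambda+\tau)\E Z,
\]
which is again the claim. Therefore $K_Z(\lambda)\le n\gamma+\tau nm=n\Lambda(\lambda,m)$, proving (i).

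\subsubsection*{Step IV: Extremal processes}

Let $(S,Y,F)$ be a coupling that shows $Y\in\cY(m)$. Let $X=(U,S,Y,F)$, with $U$ uniform on $[0,1]$ and independent of the rest. For $\theta\in[0,1]^n$, define
\begin{equation}\label{eq:extremal}
f(\theta,X)=
\begin{cases}
Y,& U\in\{\theta_1,\dots,\theta_n\},\\
S,&\text{otherwise,}
\end{cases}
\end{equation}
with envelope $F$. For each fixed $\theta$, $f(\theta,X)=S$ almost surely, so Condition~\ref{c:marg} holds. Since $f\le Y$, choosing $\theta=(U_1,\dots,U_n)$ shows that $Z=\sum_iY_i$. This proves (ii). \qed

\subsection{Proof of Theorem~\ref{thm:rate}}

The laws of the triples $(S,Y,F)$ that show $Y\in\cY(m)$ form a convex, weakly compact set. Let $x>0$. The expression $\lambda x-K_Y(\lambda)$ is continuous and concave in $\lambda$. It is continuous in the law of the triple, and convex by \eqref{eq:mix}. The minimax theorem of Sion (1958) gives
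\[
\sup_{\lambda\ge0}\{\lambda x-\Lambda(\lambda,m)\}=\min_{Y\in\cY(m)}\sup_{\lambda\ge0}\{\lambda x-K_Y(\lambda)\}=I(x,m).
\]
The last equality holds because $K_Y\ge0$, so negative $\lambda$ do not contribute to $K_Y^*(x)$. The tail bound now follows from Theorem~\ref{thm:main}(i) and Markov's inequality.

Apply Theorem~\ref{thm:main}(ii) to a minimizing $Y$. Cram\'er's theorem for closed half-lines (Dembo and Zeitouni, 1998, Corollary 2.2.19) states that
\[
n^{-1}\log\Pp\Big(\sum_{i\le n}(Y_i-\E Y)\ge nx\Big)\to-K_Y^*(x).
\]
The lower tail is treated in the same way with $\lambda\le0$. \qed

\subsection{Proof of Corollary~\ref{cor:examples}}

(i) In Example~\ref{ex:pos}, the admissible variables are those with values in $[0,1]$. By convexity of the exponential, $K_Y\le b_{\E Y}$, with equality for Bernoulli variables. Hence $I(x,m)=\min_{0\le r\le m}\kl(r+x\,\|\,r)$. Taylor's formula gives
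\[
\kl(r+x\,\|\,r)=x^2\int_0^1\frac{(1-t)\,dt}{(r+tx)(1-r-tx)} .
\]
This is nonincreasing in $r$ while $r$ and $r+x$ lie in $[0,1/2]$, so the minimum is at $r=m$.

(ii) Use Example~\ref{ex:exp} with $m=\E Z/n$. For $S\le Y\le1$, convexity gives $e^{\lambda Y}\le e^{\lambda S}+\lambda e^\lambda(Y-S)$. With $\delta=\E Y$,
\[
K_Y(\lambda)\le\log(e^\psi+\lambda e^\lambda\delta)-\lambda\delta\le\psi+\lambda(e^{\lambda-\psi}-1)\delta .
\]
The coefficient of $\delta$ is nonnegative, because $\psi\ge0$ always and $\psi\le\lambda$ when $\lambda>0$. Apply Theorem~\ref{thm:main}(i). \qed

\section{Proofs for Section~\ref{sec:variance}}

The following lemma is due to Bennett (1962) and Hoeffding (1963). We include its short proof.

\begin{lemma}\label{lem:two}
Let $b,w,\lambda>0$. Suppose $g\le b$, $\E g=0$ and $\E g^2\le w$. Let $g^*$ be centered with values $b$ and $-w/b$, so that its variance is $w$. Then $\E e^{\lambda g}\le\E e^{\lambda g^*}$.
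\end{lemma}

\begin{proof}
Let $Q$ be the quadratic that matches $e^{\lambda z}$ in value and slope at $-w/b$, and in value at $b$. The interpolation error $e^{\lambda z}-Q(z)$ has the sign of $(z+w/b)^2(z-b)$, so $e^{\lambda z}\le Q(z)$ for $z\le b$. The leading coefficient of $Q$ is positive by convexity. Thus $\E e^{\lambda g}\le\E Q(g)\le\E Q(g^*)=\E e^{\lambda g^*}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $Y\in\cY(m)$ be coupled with $S$. Put $\delta=\E Y\in[0,m]$ and $g=Y-\delta$. We have $g\le1-\delta$, $Y-S\ge0$ and $\E(Y-S)=\delta$. Hence
\begin{equation}\label{eq:varbound}
\E g^2=\E[gS]+\E[g(Y-S)]\le\sqrt{v\,\E g^2}+(1-\delta)\delta .
\end{equation}
Also $\E g^2\le(1-\delta)(B+\delta)$, since $Y\in[-B,1]$. Together these give $\E g^2\le w_\delta$. By Lemma~\ref{lem:two}, $K_Y(\lambda)\le K_{Y_\delta}(\lambda)$ for all $\lambda\ge0$.

Next, $Y_\delta$ is admissible. Its smaller value is $\delta-w_\delta/(1-\delta)\ge-B$. Since $w_\delta\ge\delta(1-\delta)$, the number $\rho=1-\delta(1-\delta)/w_\delta$ lies in $[0,1]$. Put $S=\rho(Y_\delta-\delta)$. Then $S$ is centered, equals $Y_\delta$ at the smaller value, and is at most $1$ at the larger one. By \eqref{eq:w},
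\[
\sqrt{\E S^2}=\sqrt{w_\delta}-\delta(1-\delta)/\sqrt{w_\delta}\le\sqrt v .
\]

This proves the formula for $\Lambda$, and shows that $I(x,m)=\min_{0\le\delta\le m}K_{Y_\delta}^*(x)$. The variable $Y_\delta$ equals $1$ with probability $w_\delta/(w_\delta+(1-\delta)^2)$, and its two values differ by $(w_\delta+(1-\delta)^2)/(1-\delta)$. This gives the formula for $I$.

If $B=\infty$, the numbers $w_\delta$ for $\delta\le m$ are the same as for a sufficiently large finite $B$, because $m<1$. So $\Lambda(\lambda,m)$ for $\lambda\ge0$, $I(x,m)$ and the extremal variables are also the same. The upper-tail conclusions of Theorem~\ref{thm:rate} therefore carry over.

Finally, $g\le1$ gives $K_Y(\lambda)\le\E\phi(\lambda g)\le\bar w\phi(\lambda)$. Hence $\E\phi(\lambda(Z-\E Z))\le e^{n\bar w\phi(\lambda)}-1$. Dividing by $\lambda^2/2$ and applying Fatou's lemma as $\lambda\downarrow0$ gives $\Var Z\le n\bar w$. Equality is attained by Theorem~\ref{thm:main}(ii). Moreover $w_\delta\le\delta+\sqrt{vw_\delta}\le\delta+(v+w_\delta)/2$, so $\bar w\le v+2m$.
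\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By \eqref{eq:three}, $\mathcal T(m)\subseteq\cY(m)$: take $S$ with values $-B,y,h$. It suffices to transform any $Y\in\cY(m)$ into an element of $\mathcal T(m)$, keeping its mean and not decreasing $\E e^{-\lambda Y}$ for any $\lambda\ge0$. The extrema are then attained by the compactness used in the proof of Theorem~\ref{thm:rate}.

First, since $\E\min\{Y,0\}\le0\le\E Y$, there is $h\in[0,1]$ such that $S'=\min\{Y,h\}$ is centered. Where $S'<h$, we have $S'=Y\ge S$. Therefore
\[
\E S^2-\E S'^2\ge2\E[S'(S-S')]=2\E[(h-S')(S'-S)]\ge0,
\]
and we may replace $S$ by $S'$.

Second, whenever $h<Y<1$, replace $Y$ by $1$ with conditional probability $(Y-h)/(1-h)$, and by $h$ otherwise. This preserves $S'$ and $\E Y$. By Jensen's inequality, it does not decrease $\E e^{-\lambda Y}$.

Third, on $\{Y<1\}$ we now have $S'=Y\in[-B,h]$. Let $c$ and $s^2$ be the conditional mean and variance on this event. If the event is null or $s^2=0$, nothing more is needed. Otherwise apply Lemma~\ref{lem:two} conditionally to $c-Y\le c+B$. This lets us replace $S'=Y$ on the event by the variable with values $-B$ and $y=c+s^2/(c+B)$ and the same first two moments. We have $y\le h$, since $s^2\le(h-c)(c+B)$. The result satisfies \eqref{eq:three}.
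\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:skellam}]
Write $A=A(\lambda)$, $\eta=\eta(\lambda)$ and $\alpha=\phi(-\lambda)=A(1-\eta^2)$. Define
\[
G(t)=t\alpha+A\Big(V-\frac{(t-M)_+^2}{t}\Big)\quad(t>0),\qquad G(0)=AV .
\]
Note that $(t-M)_+^2\le Vt$ exactly when $t\le\mu$. The function $G$ is concave. It increases on $[0,M]$, and $G'(t)=A(M^2/t^2-\eta^2)$ for $t\ge M$. So its maximum over $[0,\mu]$ is attained at $t_*=\min\{M/\eta,\mu\}\ge M$, and equals $L(\lambda)$.

\emph{Upper bound.} Let $Y\in\mathcal T(M/n)$ and $t=np_3$. We use $\log z\le z-1$, and $\phi(-\lambda z)\le Az^2$ for $z\ge-B$. These give
\[
nK_Y(-\lambda)\le n\E\phi(-\lambda Y)\le t\alpha+A(V-th^2).
\]
By \eqref{eq:three}, $th\ge(t-M)_+$ and $th^2\le V$. Hence $t\le\mu$, and the right side is at most $G(t)\le L(\lambda)$. Apply Theorems~\ref{thm:main}(i) and~\ref{thm:lower}.

\emph{Lower bound.} Put $h=1-M/t_*$ and $\nu=(V-t_*h^2)/B^2\ge0$, and fix $\kappa\in(0,1)$. For large $n$, let
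\[
p_1=\kappa\nu/n,\qquad p_3=\kappa t_*/n,\qquad p_2=1-p_1-p_3,\qquad y=(Bp_1-hp_3)/p_2=O(1/n).
\]
Let $(S,Y)$ equal $(-B,-B)$, $(y,y)$ and $(h,1)$ with probabilities $p_1$, $p_2$ and $p_3$. Then $\E S=0$, $\E Y=\kappa M/n$, and $\E S^2=\kappa V/n+O(n^{-2})\le V/n$. So $Y\in\cY(M/n)$. As $n\to\infty$,
\[
nK_Y(-\lambda)\to\kappa\big[t_*\alpha+\nu\phi(B\lambda)\big]=\kappa L(\lambda).
\]
Apply Theorem~\ref{thm:main}(ii) and let $\kappa\uparrow1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lower}]
In the notation of the previous proof,
\[
L(\lambda)\le G(M/\eta)=AV+2AM(1-\eta)\le AV+2M\alpha,
\]
since $1-\eta\le1-\eta^2$. This proves the first claim.

Also $2\alpha\le\lambda^2$. Put $\lambda_1=B^{-1}\log(1+Bx/V)$ and $\lambda_2=\sqrt{t/M}$, and define $\lambda$ by $1/\lambda=1/\lambda_1+1/\lambda_2$. Since $A(\lambda)/\lambda$ is increasing,
\[
\frac{t+L(\lambda)}{\lambda}\le\frac{t+VA(\lambda_1)}{\lambda_1}+\frac{t+M\lambda_2^2}{\lambda_2}=x+2\sqrt{Mt}.
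\]
Markov's inequality completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:loss}}

Let $f(\theta,\cdot)=R(\theta)-\ell(\theta,\cdot)$, with envelope $1$, and fix $\lambda>0$. Primes denote derivatives in $r$:
\[
b_r'=\frac{e^\lambda-1}{1+r(e^\lambda-1)}-\lambda,\qquad d'(r)=1-\frac{\sqrt v}{2}\,r^{-1/2}(1-r)^{-3/2}.
\]
The function $b_r'$ is decreasing and convex in $r$, and $b_{1/2}'=2\tanh(\lambda/2)-\lambda<0$. The function $d'$ is concave, and it is positive on $[p_0,1/2]$.

\subsubsection*{Step I: Offset suprema}

Let $y$ be an offset supremum. Put $Y=y(X_1)$, $\delta=\E Y\ge0$ and $g=Y-\delta$. We claim that
\begin{equation}\label{eq:lossone}
K_Y(\lambda)\le\max_{0\le r\le p(\delta)}b_r(\lambda).
\end{equation}
Each $f(\theta,\cdot)+c(\theta)$ has oscillation at most $1$, and hence so does $y$. Thus $g\in[-r,1-r]$ for some $r\in[0,1]$, and $K_Y\le b_r$. This proves \eqref{eq:lossone} if $r\le q:=p(\delta)$.

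Suppose instead that $r>q$, so that $g\le1-q$. By Lemma~\ref{lem:two}, it is enough to show that $\E g^2\le q(1-q)$. If $q=1/2$, this follows from the oscillation bound. Otherwise $\delta=d(q)$. For each $\epsilon>0$, we have $Y+\epsilon\ge f(\theta,X_1)$ for some $\theta$. Arguing as in \eqref{eq:varbound} and letting $\epsilon\downarrow0$ gives
\[
\E g^2-\sqrt{v\,\E g^2}\le(1-q)d(q)=q(1-q)-\sqrt{v\,q(1-q)} .
\]
The map $z\mapsto z-\sqrt{vz}$ is increasing for $z\ge v$, and $q(1-q)\ge v$. Hence $\E g^2\le q(1-q)$.

\subsubsection*{Step II: A supporting line}

Let $\beta=\max_{0\le r\le p}b_r(\lambda)$. We find $\tau\ge0$ such that every offset supremum satisfies
\begin{equation}\label{eq:lossline}
K_Y(\lambda)\le\beta+\tau(\delta-m).
\end{equation}
If $b_p'\le0$, then $\beta$ is the maximum of $b_r(\lambda)$ over $r\in[0,1]$, and $\tau=0$ works.

Otherwise $p<1/2$, $d(p)=m$ and $\beta=b_p(\lambda)$. Take $\tau=b_p'/d'(p)>0$. The function $r\mapsto b_r'-\tau d'(r)$ is convex, vanishes at $p$, and is negative at $1/2$. It is therefore nonnegative on $(0,p]$ and nonpositive on $[p,1/2]$. Hence
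\[
b_r(\lambda)-\tau d(r)\le\beta-\tau m,\qquad 0\le r\le1/2 .
\]
Since $r\le p(\delta)$ implies $d(r)\le\delta$, \eqref{eq:lossone} gives \eqref{eq:lossline}.

Lemma~\ref{lem:tensor} now yields $K_Z(\lambda)\le n(\beta-\tau m)+\tau\E Z\le n\beta$.

\subsubsection*{Step III: Tail bound and extremal classes}

For (ii), choose $\lambda=\int_p^{p+x}\frac{dt}{t(1-t)}$. Then
\[
\lambda x-b_p(\lambda)=\kl(p+x\,\|\,p),\qquad b_p'=\frac{x}{p(1-p)}-\lambda\ge0,
\]
where the inequality uses $p+x\le1/2$. So $\beta=b_p(\lambda)$, and the bound follows from Markov's inequality and $\E Z\le nm$.

For sharpness, let $0<r\le p$, and let $Y$ be Bernoulli with mean $r$. Put $k=\min\{1,\sqrt{v/(r(1-r))}\}$ and $S=kY$. Let $\ell$ be one minus the function in \eqref{eq:extremal}. Every loss in this class takes values in $[0,1]$, has risk $1-kr$, and has variance at most $v$. Moreover,
\[
Z=\sum_{i=1}^n(Y_i-kr),\qquad \E Z=n\,d(r)_+\le nm .
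\]
Thus $K_Z=nb_r$, which completes the proof of (i). Under the hypotheses of (ii), the choice $r=p$ gives $\E Z=nm$. The event in (ii) is then $\{\sum_iY_i\ge n(p+x)\}$. \qed

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Bartlett, P.~L., Bousquet, O., and Mendelson, S. (2005). Local Rademacher complexities. \emph{Annals of Statistics}, 33.

Bennett, G. (1962). Probability inequalities for the sum of independent random variables. \emph{Journal of the American Statistical Association}, 57.

Boucheron, S., Lugosi, G., and Massart, P. (2000). A sharp concentration inequality with applications. \emph{Random Structures and Algorithms}, 16.

Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. \emph{Comptes Rendus Math\'ematique}, 334.

Dembo, A. and Zeitouni, O. (1998). \emph{Large Deviations Techniques and Applications}, 2nd ed. Springer.

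Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58.

Klein, T. (2002). Une in\'egalit\'e de concentration \`a gauche pour les processus empiriques. \emph{Comptes Rendus Math\'ematique}, 334.

Klein, T. and Rio, E. (2005). Concentration around the mean for maxima of empirical processes. \emph{Annals of Probability}, 33.

Koltchinskii, V. (2006). Local Rademacher complexities and oracle inequalities in risk minimization. \emph{Annals of Statistics}, 34.

Ledoux, M. (1996). On Talagrand's deviation inequalities for product measures. \emph{ESAIM: Probability and Statistics}, 1.

Lerasle, M. (2012). Optimal model selection in density estimation. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 48.

Marchina, A. (2019). About the rate function in concentration inequalities for suprema of bounded empirical processes. \emph{Stochastic Processes and their Applications}, 129.

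Marchina, A. (2021). Concentration inequalities for suprema of unbounded empirical processes. \emph{Annales Henri Lebesgue}, 4.

Massart, P. (2000). About the constants in Talagrand's concentration inequalities for empirical processes. \emph{Annals of Probability}, 28.

Maurey, B. (1991). Some deviation inequalities. \emph{Geometric and Functional Analysis}, 1.

Rio, E. (2001). In\'egalit\'es de concentration pour les processus empiriques de classes de parties. \emph{Probability Theory and Related Fields}, 119.

Rio, E. (2002). Une in\'egalit\'e de Bennett pour les maxima de processus empiriques. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 38.

Rio, E. (2012). Sur la fonction de taux dans les in\'egalit\'es de Talagrand pour les processus empiriques. \emph{Comptes Rendus Math\'ematique}, 350.

Samson, P.-M. (2007). Infimum-convolution description of concentration properties of product probability measures, with applications. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 43.

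Saumard, A. (2018). On optimality of empirical risk minimization in linear aggregation. \emph{Bernoulli}, 24.

Sion, M. (1958). On general minimax theorems. \emph{Pacific Journal of Mathematics}, 8.

Talagrand, M. (1996). New concentration inequalities in product spaces. \emph{Inventiones Mathematicae}, 126.

\endgroup
\end{document}
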